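# Matrix Completion with Sparsity-Number at Exactly the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive algorithms based on the sparsity-number recover a real $m\times n$ matrix of rank $r$ from $(m+n-r)r$ observations plus an additive term, which pays for finding independent rows and columns. We study how far this term can be reduced for large matrices. At rank one we prove a lower bound showing that the known term has the right order. At rank two an example shows that the term cannot be zero. At every rank $r\ge3$ it can be removed completely: the optimal number of observations is exactly $(m+n-r)r$. The reason is that any matrix on which the search is likely to waste observations also has entries that can be safely guessed.

## 1 Introduction

Exact matrix completion was first studied under passive sampling [3, 4], where the optimal orders are now known. For an $n\times n$ matrix of rank $r$ and bounded coherence, uniform sampling needs order $\min(n^2,nr\log n)$ entries. For $r\ge2$, the best random pattern chosen in advance needs order $\min(n^2,nr\log r)$ [6].

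Adaptive sampling needs weaker assumptions. Krishnamurthy and Singh [8, 9] read the columns once and require only that the column space has small coherence $\mu_0$. Balcan and Zhang [1] reduced the cost of this approach to $\mathcal O(mr+\mu_0rn\log\frac r\epsilon)$, where $\epsilon$ is the failure probability.

Ramazanli and Póczos [11] replaced coherence by the sparsity-number. Their multi-phase algorithms use $(m+n-r)r$ observations, the number of degrees of freedom, plus an additive term. Ramazanli [10] obtained the same bound with one phase for the column space and a second for completion. Zero excess is easy when every $r$ rows and every $r$ columns are independent, since one can then read any $r$ of each [13]. With generic linear measurements in place of entries, Riegler, Stotz and Bölcskei [12] showed that $(m+n-r)r+1$ measurements suffice, and that fewer suffice for a distribution with many zero rows and columns.

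In this paper we ask whether the additive term of [10, 11] is necessary. It is necessary at rank one. It is also necessary at higher ranks for methods that read $r$ independent rows and columns in full, as those algorithms do. For general algorithms, however, the optimal additive term is zero at every rank $r\ge3$, and this fails at rank two. The result for $r\ge3$ requires $m$ and $n$ to exceed a polynomial in the other parameters. The degree of that polynomial is large, so the result should be read asymptotically.

The idea is as follows. If $r$ random rows are independent, nothing is wasted. If they are often dependent, many rows lie in a common hyperplane. We show that, from rank three on, such a hyperplane always allows some observations to be skipped at negligible risk, and these savings pay for the search.

## 2 Preliminaries

The target $\mathbf M$ is a real $m\times n$ matrix of rank $r$, with column space $\mathbb U$ and row space $\mathbb V$. Its submatrix on rows $R$ and columns $C$ is $\mathbf M_{R:C}$. We write
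$$\Delta=(m+n-r)r .$$
To *draw* a row or column is to choose its index uniformly and independently of all other choices. Lines, planes and hyperplanes are linear subspaces. The *direction* $[x]$ of a vector $x\neq0$ is the set of its nonzero multiples.

**Definition 1** ([11]). The *nonsparsity-number* $\psi(\mathbb U)$ is the least number of nonzero coordinates of a nonzero vector in $\mathbb U\subseteq\mathbb R^m$. The *sparsity-number* is $\overline\psi(\mathbb U)=m-\psi(\mathbb U)$.

**Definition 2.** Fix $1\le k\le m-r+1$ and $1\le t\le n-r+1$, and put $a=m/k$ and $b=n/t$. Let $\mathcal M$ be the class of rank-$r$ matrices with $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$. The *observation complexity* $N$ is the least budget with which a randomized adaptive algorithm recovers each $\mathbf M\in\mathcal M$ with probability at least $1-\epsilon$. Algorithms are measurable, know $m,n,r,k,t,\epsilon$, and never exceed their budget.

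### 2.1 Single and Multi Phase Matrix Completion

A *phase* is one pass over the columns. A *cross* consists of $r$ full rows $R$ and $r$ full columns $C$ with $\mathbf M_{R:C}$ invertible. It has exactly $\Delta$ entries and determines $\mathbf M=\mathbf M_{:C}\mathbf M_{R:C}^{-1}\mathbf M_{R:}$. The algorithms **ERRE** [11] and **EREI** [10] test random entries until they locate a cross, and they observe that cross. We quote the resulting bound for comparison only.

**Theorem 1** ([10]). *Let $k=\psi(\mathbb U)$ and $t=\psi(\mathbb V)$. With probability at least $1-\epsilon$, **EREI** recovers $\mathbf M$ from at most*
$$\Delta+\min\Big(2an\log\frac r\epsilon,\ 2ab\big(r+2+\log\tfrac1\epsilon\big)\Big)$$
*observations.*

### 2.2 Rows and Columns as Random Vectors

Write $\mathbf M_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\mathbb R^r$, and identify rows and columns with these vectors. Let $P$ be the distribution of a drawn row and $Q$ that of a drawn column. Since $\mathbb U$ consists of the vectors $(\langle x_i,z\rangle)_{i\le m}$, taking maxima over hyperplanes $H$ gives
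$$\max_HP(H)=\frac{\overline\psi(\mathbb U)}m\le1-\frac1a,\qquad \max_HQ(H)\le1-\frac1b. \tag{1}$$

The expected number of drawn rows needed to span $\mathbb R^r$ is therefore at most $ra$. By Markov's inequality, $\ell$ drawn rows fail to span with probability at most $ra/\ell$. The same holds for columns with $b$ in place of $a$.

A set shattered by subspaces is linearly independent, so the subspaces of $\mathbb R^r$ have VC dimension at most $r$. Let $\widehat P$ be the empirical distribution of $S$ drawn rows. The Vapnik–Chervonenkis inequality and Sauer's lemma [5, Chapters 12–13] give
$$\Pr\Big(\sup_{L\text{ subspace}}|\widehat P(L)-P(L)|>\eta\Big)\le8(S+1)^re^{-S\eta^2/32}. \tag{2}$$

## 3 Main Results

We begin with the algorithm for $r\ge3$. Its parameters are an integer $\ell\ge10r\max(a,b)/\epsilon$ and
$$B=\ell^4,\qquad\eta=B^{-100},\qquad S=\eta^{-3}.$$

A *sample* consists of $S$ rows and $S$ columns whose vectors are known. It is *good* if its empirical distributions $\widehat P,\widehat Q$ satisfy two conditions.

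- **(G1)** For every subspace $L$, $|\widehat P(L)-P(L)|\le\eta$ and $|\widehat Q(L)-Q(L)|\le\eta$.
- **(G2)** Every hyperplane has mass at most $1-1/B$ under both $\widehat P$ and $\widehat Q$.

By (G1), the mass of every direction is estimated to within $2\eta$. By (G2), the sampled rows span $\mathbb R^r$, and so do the sampled columns. Hence any further row or column can be learned from $r$ observations. We want to do slightly better.

**Definition 3.** A *shortcut* of rate $\theta\ge\eta$ is a procedure that draws at most $S+1$ rows and columns in total and outputs a vector for each. It observes only entries whose row and column are each sampled or drawn, and it has the following properties.

1. Its number of observations is at most $r$ times its number of draws.
2. With probability at least $\theta$ it *saves*, meaning that it uses fewer observations than this.
3. With probability at least $1-\theta/B$, all its outputs are correct.

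---

**ERDF:** Exact recovery at the degrees of freedom

**Input:** $r,k,t,\epsilon$

1. Draw $r$ rows $R_0$ and $\ell$ columns $J$, and observe $\mathbf M_{R_0:J}$. If it has rank $r$, observe a cross with rows $R_0$, output the completion and stop.
2. Draw $\ell$ rows $I$ and observe $\mathbf M_{I:J}$. Select an invertible $r\times r$ submatrix $\mathbf M_{R:C}$ of it. Use the factorization $x_i=\mathbf M_{i:C}^\top$, $y_j=\mathbf M_{R:C}^{-1}\mathbf M_{R:j}$.
3. Draw a sample. Observe its rows in the columns $C$ and its columns in the rows $R$.
4. From the sample, construct a shortcut and its rate $\theta$ by Lemma 6. Run it independently $T=\lceil30\ell^2/(\epsilon\theta)\rceil$ times.
5. Observe every remaining row in the columns $C$ and every remaining column in the rows $R$.

**Output:** the matrix of inner products of the vectors found. Give up if a step is impossible or would exceed $\Delta$ observations.

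---

For an example of a shortcut, let $r=3$ and suppose that no sampled row has two nonzero entries in the columns $C$. Observe the first two of these entries in a newly drawn row:
$$
\underbrace{\begin{bmatrix}2&0&0\\0&0&0\\0&5&0\\0&0&1\end{bmatrix}}_{\text{sample}}
\qquad
\begin{aligned}
&[\,0\ \ 0\ \ *\,]&&\text{observe the last entry,}\\
&[\,0\ \ 7\ \ *\,]&&\text{guess that the last entry is }0.
\end{aligned}
$$
The guess may be wrong for a few rows of $\mathbf M$, but a drawn row is unlikely to be one of them.

**Theorem 2.** *Let $0<\epsilon\le1/3$. Then $N\ge(m+n-r)r$, and the following hold.*

*(a) There is an absolute constant $c_0$ such that, if $r\ge3$ and $\min(m,n)\ge\lceil10r\max(a,b)/\epsilon\rceil^{c_0}$, then*
$$N=(m+n-r)r .$$
***ERDF** attains this value in at most five phases.*

*(b) If $r=2$, $a,b\ge3$ and $m,n\ge100$, then $N\ge(m+n-r)r+1$.*

*(c) If $r=1$, then $N\le m+n-1+\lceil ab\ln\frac1\epsilon\rceil$. For every $\zeta\in(0,1)$ there is a $K$ such that, whenever $a,b,\frac1\epsilon\ge K$ and $k,t\ge K\ln\frac1\epsilon$,*
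$$N\ge m+n-1+(1-\zeta)\,ab\ln\tfrac1\epsilon .$$

**Proof.** We treat the bounds one at a time.

### 3.1 $N\ge(m+n-r)r$

This is the usual dimension count. Let the vector $z\in\mathbb R^\Delta$ of entries in the first $r$ rows and columns be standard Gaussian, and let $\mathbf M$ be its rank-$r$ completion. Almost surely $\psi(\mathbb U)=m-r+1$ and $\psi(\mathbb V)=n-r+1$, so $\mathbf M\in\mathcal M$.

Fix the algorithm's random choices and a set $\Omega$ of fewer than $\Delta$ positions. Consider the set of $z$ for which the algorithm succeeds after observing exactly $\Omega$. The rational map $z\mapsto\mathbf M_\Omega$ is injective on this set. On an open set of full measure the map has constant rank below $\Delta$, so in local coordinates it forgets a variable. By Fubini's theorem our set is null. There are finitely many $\Omega$, so a budget below $\Delta$ gives success probability zero.

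### 3.2 $N\le(m+n-r)r$ for $r\ge3$

In the lemmas below, $B,\eta,S$ stay fixed while the rank may decrease. Every shortcut is constructed from the sample alone. All statements also hold with rows and columns exchanged.

**Lemma 3 (pivoting).** *Let $R'$ and $C'$ be $h<r$ sampled rows and $h$ sampled columns with $\mathbf M_{R':C'}$ invertible. There are linear maps $x\mapsto\bar x$ and $y\mapsto\bar y$ onto $\mathbb R^{r-h}$, with kernels $\operatorname{span}R'$ and $\operatorname{span}C'$, for which the matrix $\mathbf E_{ij}=\langle\bar x_i,\bar y_j\rangle$ has the following properties. A good sample for $\mathbf M$ is good for $\mathbf E$, and a shortcut for $\mathbf E$ gives one of the same rate for $\mathbf M$.*

*Proof.* For rows, use the basis consisting of $R'$ followed by a basis of $(\operatorname{span}C')^\perp$. For columns, use the dual basis. Then $R'$ and $C'$ both span the first $h$ coordinates. Let $\bar x,\bar y$ be the last $r-h$ coordinates. Conditions (G1) and (G2) pass to $\mathbf E$ by taking preimages.

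To run a shortcut for $\mathbf E$, observe each drawn row in $C'$ and each drawn column in $R'$. This costs $h$ observations per draw and reveals the first $h$ coordinates. Each required entry of $\mathbf E$ then costs one observation of $\mathbf M$. ∎

**Lemma 4 (many directions).** *Let the rank be two, let the sample be good, and let $B^{-16}\le\gamma\le B^{-1}$. Suppose that a line $L$ has $\widehat Q(L)\ge\gamma$ and that the sampled rows have more than $\gamma^{-3}$ directions. Then there is a shortcut of rate $\gamma/4$.*

*Proof.* We have $\eta\le\gamma^3$ and $6\gamma^3\le(\gamma/4)/B$. So an error probability of $6\gamma^3$ is acceptable.

*Case 1: $\widehat Q(\{0\})\ge\gamma/2$.* Different directions have different orthogonal directions. Hence some nonzero sampled row $p$ has $\widehat Q(p^\perp\setminus\{0\})\le\gamma^3$. Draw a column and observe it in row $p$. If the entry is zero, output the zero vector. Otherwise learn the column with one more observation. This saves with probability at least $\gamma/2-\eta\ge\gamma/4$, and errs with probability at most $\gamma^3+2\eta$.

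*Case 2: the direction $[y]=L\setminus\{0\}$ has $\widehat Q[y]\ge\gamma/2$.* Here we learn one row and many columns up to a single unknown scalar, and recover that scalar from the frequencies of column directions.

By (G2) there is a sampled column $c\notin L$. All but at most two sampled row directions $[p]$ have both $\langle p,c\rangle\ne0$ and $\langle p,y\rangle\ne0$. For these, put
$$y_p=2\frac{\langle p,y\rangle}{\langle p,c\rangle}\,c-y .$$
Since $c,y$ is a basis, different directions $[p]$ give different directions $[y_p]$. By averaging, we can choose $p$ with
$$\widehat P[p]+\widehat Q[y_p]\le\frac2{\gamma^{-3}-2}\le3\gamma^3 .$$

Take $w\neq0$ orthogonal to $c$, so that $p,w$ is a basis. For $z\notin p^\perp$ define $\tau(z)=\langle w,z\rangle/\langle p,z\rangle$. Each level set of $\tau$ is one direction. Put $f(s)=\widehat Q(\tau=s)$ and $s_0=\tau(y)$. Then $s_0\ne0$ and $\tau(y_p)=-s_0$, so
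$$f(s_0)\ge\gamma/2,\qquad f(-s_0)\le3\gamma^3. \tag{3}$$

The shortcut is as follows.

1. Draw a row $x_i=\xi p+\lambda w$ and observe it in column $c$, which reveals $\xi$. If $\xi=0$, learn $\lambda$ with one more observation and stop.
2. Otherwise draw $S$ columns and observe each in rows $p$ and $x_i$. Whenever $\langle p,y_j\rangle\neq0$, compute
$$\frac{\langle x_i,y_j\rangle}{\langle p,y_j\rangle}-\xi=\lambda\,\tau(y_j).$$
Let $g(s)$ be the fraction of the $S$ columns for which this number equals $s$.
3. Choose $\lambda'\ne0$ such that $|g(\lambda's)-f(s)|\le3\eta$ for all $s$, or take $\lambda'=1$ if there is none. Output $\xi p+\lambda'w$ for the row, and solve for each column from its two observations.

When $\xi\ne0$, this uses $2S+1$ observations for $S+1$ draws. So it saves with probability at least $1/B-\eta\ge\gamma/4$.

It remains to bound the error. The event that $\xi\neq0$ and $\lambda=0$ has probability $P[p]\le3\gamma^3+2\eta$. Suppose now that $\xi\neq0$ and $\lambda\ne0$. Then
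$$\mathbb E\sum_s\big(g(\lambda s)-Q(\tau=s)\big)^2\le\frac1S=\eta^3 .$$
So, except with probability $\eta$, every difference in this sum has absolute value at most $\eta$. In that case (G1) shows that $\lambda$ is an admissible choice in step 3.

Let $\lambda'=\kappa\lambda$ be any admissible choice. Then $|f(\kappa s)-f(s)|\le6\eta$ for all $s$, and hence
$$f(\kappa^js_0)\ge\gamma/2-6j\eta\ge\gamma/4\qquad\text{for all integers }0\le j\le4/\gamma .$$
If $|\kappa|\ne1$, these points are distinct and have total mass above one, which is impossible. The value $\kappa=-1$ contradicts (3). So $\lambda'=\lambda$ and all outputs are correct. The error probability is at most $3\gamma^3+3\eta\le6\gamma^3$. ∎

When there are few directions we use an incidence statement. It is in the spirit of the Sylvester–Gallai theorem [2] and of Ungar's theorem on slopes [14], and we prove it directly.

**Lemma 5 (finitely many directions).** *Let $D,D'$ be finite sets of nonzero vectors, each spanning $\mathbb R^3$. Let $d\in D$ and $d'\in D'$ satisfy $\langle d,d'\rangle\ne0$. Then at least one of the following holds.*

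*(i) There is a nonzero $z$, orthogonal to two independent vectors of $D'$ and not parallel to $d$, such that every vector of $D\cap\operatorname{span}(z,d)$ is parallel to $z$ or to $d$.*

*(ii) The same statement holds with $(D,d)$ and $(D',d')$ exchanged.*

*Proof.* Choose dual bases in which $d$ and $d'$ are both parallel to $e_3$. Suppose that (i) and (ii) both fail. Let $A$ be the finite set of $p\in\mathbb R^2$ such that $(p,1)$ is parallel to a vector of $D$.

Take independent $x,\tilde x\in D$, not both in $e_3^\perp$. Their span meets $e_3^\perp$ in a line, spanned by some vector $(s,0)$. We claim that $A$ contains a nonzero multiple of $s$.

The vector $z=x\times\tilde x$ is not parallel to $e_3$. Since (ii) fails, some $y\in D'\cap\operatorname{span}(z,e_3)$ is not parallel to $e_3$. The vector $(s,0)$ is orthogonal to $z$ and $e_3$, hence to the independent vectors $y$ and $d'$. Since (i) fails, $D$ has a vector in $\operatorname{span}((s,0),e_3)$ that is parallel to neither $(s,0)$ nor $e_3$. This proves the claim.

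Apply the claim with $\tilde x=d$. Because $D$ spans $\mathbb R^3$, the set $A$ contains two independent vectors. Applying it to $(p,1)$ and $(p',1)$ shows that
$$A\text{ contains a nonzero multiple of }p-p'\text{ for all distinct }p,p'\in A. \tag{4}$$

Let $0\le\phi_1<\dots<\phi_h<\pi$ be the angles of all lines spanned by nonzero points of $A$, so that $h\ge2$. On each line choose a nonzero point $p_j=\rho_j(\cos\phi_j,\sin\phi_j)\in A$. Put $\phi_{h+1}=\phi_1+\pi$ and $\rho_{h+1}=-\rho_1$, so that $p_{h+1}=p_1$.

The sequence $\rho_1,\dots,\rho_{h+1}$ must change sign, say $\rho_j\rho_{j+1}<0$. Up to sign, $p_j-p_{j+1}$ is then a positive combination of the unit vectors with angles $\phi_j$ and $\phi_{j+1}$. Its angle lies strictly between these two consecutive angles, contradicting (4). ∎

**Lemma 6 (shortcuts exist).** *Let $r\ge3$, let the sample be good, and suppose that some hyperplane $H$ has $\widehat P(H)\ge1/B$. Then there is a shortcut.*

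*Proof.* We may assume that $H$ is spanned by sampled rows: take the span of the sampled rows in $H$ and extend it by other sampled rows. Pivot on $r-3$ of the rows that span $H$, together with suitable sampled columns. By Lemma 3, we may now assume that $r=3$.

If Lemma 4 applies after one further pivot, in either orientation and for some $\gamma\in\{B^{-1},B^{-4},B^{-16}\}$, we are done. Assume that it does not. For these $\gamma$ we then have the following statement and its transpose.

> $(*)$ Let $F$ be a plane spanned by sampled rows, with $\widehat P(F)\ge\gamma$. Let $c$ be a sampled column not orthogonal to $F$. Then $c$ spans at most $\gamma^{-3}$ planes with other sampled columns, and two of these planes have $\widehat Q$-mass at least $\gamma^4$.

To prove $(*)$, pivot on $c$ and a sampled row $p\in F$ with $\langle p,c\rangle\neq0$. The plane $F$ becomes a line of row mass at least $\gamma$, and the planes through $c$ become the column directions. Since Lemma 4 does not apply, there are at most $\gamma^{-3}$ such planes. They cover all sampled columns, so one has mass at least $\gamma^3$. By (G2), mass at least $1/B\ge\gamma$ lies outside that plane, so another has mass at least $\gamma^4$.

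Apply $(*)$ to $H$ to obtain two column planes of mass at least $B^{-4}$. Apply its transpose to one of these to obtain two row planes of mass at least $B^{-16}$. No nonzero vector is orthogonal to two different planes. So, by $(*)$ again, every nonzero sampled vector spans at most $B^{48}$ planes with the sampled vectors on its own side.

Fix three independent sampled columns $c_1,c_2,c_3$. Any nonzero sampled column $y$ lies outside $\operatorname{span}(c_i,c_j)$ for some pair $i\neq j$. Its line is then $\operatorname{span}(y,c_i)\cap\operatorname{span}(y,c_j)$. Hence there are at most $3B^{96}\le B^{97}$ column directions, and likewise for rows.

Call a direction *heavy* if its empirical mass is at least $B^{-98}$. On each side, the other directions have total mass below $1/B$. By (G2), the heavy directions therefore span $\mathbb R^3$ on each side. Choose a heavy row $d$ and a heavy column $d'$ with $\langle d,d'\rangle\ne0$, and apply Lemma 5 to all the nonzero sampled rows and columns. By symmetry, assume that (i) holds.

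Draw a row $x$ and observe it in the two sampled columns orthogonal to $z$. This determines $x$ modulo $\operatorname{span}(z)$. If $x\equiv\lambda d$ with $\lambda\ne0$, output $\lambda d$. Otherwise learn $x$ with a third observation.

This saves with probability at least $P[d]\ge B^{-98}-2\eta\ge\theta$, where $\theta=B^{-98}/2$. It errs only when $x$ belongs to
$$\operatorname{span}(z,d)\setminus\big(\operatorname{span}(z)\cup\operatorname{span}(d)\big).$$
This set contains no sampled row, and its indicator is a signed sum of the indicators of four subspaces. By (G1), its probability is at most $4\eta\le\theta/B$. ∎

*Analysis of **ERDF**.* Assume $\min(m,n)\ge B^{805}$. This gives $c_0=3220$, which we have not tried to optimize. If the algorithm stops in step 1, it is correct and has observed exactly the $\Delta$ entries of a cross.

Suppose first that $\overline\psi(\mathbb U)<m/\ell$. By (1), the rows $R_0$ are dependent with probability at most $r/\ell\le\epsilon/10$. The columns $J$ fail to span with probability at most $\epsilon/10$. So the algorithm stops in step 1 with probability at least $1-\epsilon/5$.

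Suppose now that $\overline\psi(\mathbb U)\ge m/\ell$. It suffices to show that steps 2–5 succeed with probability at least $1-\epsilon$ if they are always executed. We exclude six events in turn, each of probability at most $\epsilon/10$.

1. The columns $J$ fail to span.
2. The rows $I$ fail to span. Outside these two events, step 2 is possible.
3. Condition (G1) fails. This is bounded by (2), since $S\eta^2=B^{100}$. If (G1) holds, then (1) and $1/\ell-\eta\ge1/B$ give both (G2) and the hyperplane required by Lemma 6.
4. Fewer than $3\ell^2$ runs of the shortcut save. The expected number of runs needed for that many savings is at most $3\ell^2/\theta$, so Markov's inequality applies.
5. Some run errs. Since $\ell\ge30/\epsilon$, this has probability at most $T\theta/B\le31/(\epsilon\ell^2)\le\epsilon/10$.
6. A row or column drawn in steps 3–4 is repeated or belongs to $R$ or $C$. There are at most $B^{402}$ draws, so this has probability at most $2B^{804}/\min(m,n)\le\epsilon/10$.

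Outside these events the output is correct. Steps 1–2 cost at most $2\ell^2$ and reveal the vectors of $R$ and $C$. Steps 3–5 cost at most $r$ for each other row and column, less the savings. The total is at most
$$2\ell^2+r(m-r)+r(n-r)-3\ell^2\ \le\ \Delta-\ell^2. \tag{5}$$

Finally, each of steps 1–3 is one batch of observations chosen in advance. Stopping in step 1 requires just one more batch. Each shortcut branches only once, so all its runs, together with step 5, fit into two batches. Each batch takes one phase. This proves (a).

### 3.3 $N\ge(m+n-r)r+1$ for $r=2$

Consider the sign matrices
$$\mathbf M_{ij}=\alpha_i\beta_j(1-2u_iv_j),\qquad\alpha_i,\beta_j\in\{\pm1\},\quad u_i,v_j\in\{0,1\},$$
with $\alpha_1=1$ and $u_1=v_1=0$. There are $2^{2m+2n-3}=2^{\Delta+1}$ choices of parameters. When $u,v\neq0$, different choices give different matrices: the first row and column determine $\alpha$ and $\beta$, and the rest determines $uv^\top$.

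Such a matrix has rank two. Its column space is spanned by the restrictions of $\alpha$ to $\{i:u_i=0\}$ and $\{i:u_i=1\}$. So $\psi(\mathbb U)$ is the size of the smaller of these sets, and similarly for $\psi(\mathbb V)$. By Hoeffding's inequality, for $m,n\ge100$ more than $9/10$ of the choices have $\psi(\mathbb U)\ge m/3$ and $\psi(\mathbb V)\ge n/3$. These matrices belong to $\mathcal M$.

A deterministic algorithm with budget $\Delta$ has at most $2^\Delta$ different outputs on sign matrices. It therefore recovers less than $5/9$ of our matrices. By averaging, no randomized algorithm with this budget recovers each of them with probability $2/3$. This proves (b).

### 3.4 $N\approx m+n-1+ab\ln\frac1\epsilon$ for $r=1$

A uniform entry is nonzero with probability at least $1/(ab)$. Testing $\lceil ab\ln\frac1\epsilon\rceil$ entries and observing the cross through a nonzero one gives the upper bound.

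For the lower bound, put $p=(1+\zeta/4)/a$ and $q=(1+\zeta/4)/b$. Let $\mathbf M=uv^\top$, where all coordinates of $u$ and $v$ are independent. Each $u_i$ is standard Gaussian with probability $p$ and zero otherwise, and each $v_j$ is defined likewise with $q$. For large $K$, Chernoff's bound gives $\mathbf M\in\mathcal M$ with probability at least $1-\epsilon$.

Say that a run *succeeds* if $\mathbf M\in\mathcal M$ and the output is correct. Fix the algorithm's random choices so that it succeeds with probability at least $1-2\epsilon$. We may assume that it never repeats an observation. We count three disjoint kinds of observations.

*Zero row and zero column.* Let
$$T_0=\left\lfloor\frac{\ln(1/(10\epsilon))}{-\ln(1-pq)}\right\rfloor .$$
Follow the algorithm for up to $T_0$ observations, answering zero each time. Let $A$ be the event that all these entries are indeed zero.

Harris's inequality [7] states that decreasing events in a product space are positively correlated. Applied to the support indicators, it gives
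$$\Pr(A)\ge(1-pq)^{T_0}\ge10\epsilon,\qquad\Pr(u_i\ne0\mid A)\le p,\qquad\Pr(v_j\ne0\mid A)\le q.$$
The algorithm cannot stop before $T_0$ observations on this path, because a fixed output succeeds with probability zero. Now apply Markov's inequality, conditionally on $A$, to the number of these positions that lie in a nonzero row or column. With overall probability at least $5\epsilon$, at least $(1-2p-2q)T_0$ observations have $u_i=v_j=0$.

*Nonzero row and nonzero column.* On success, the observed nonzero entries almost surely form a connected bipartite graph on all nonzero rows and columns. Otherwise, multiply $u$ by $\lambda>0$ and $v$ by $1/\lambda$ on one component. This changes $\mathbf M$ but no observation, so at most one value of $\lambda$ leads to success, and Fubini's theorem applies. Hence there are at least $\|u\|_0+\|v\|_0-1$ observations of this kind.

*Exactly one of the row and column is zero.* Let $Z$ be the set of rows never observed in a column with $v_j\neq0$. Given $v$ and all observations, the coordinates $u_i$ with $i\in Z$ keep their original product distribution. The conditional success probability is thus at most $(1-p)^{|Z|}$.

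Consequently, success together with $|Z|>\frac1p\ln\frac1\epsilon$ has probability at most $\epsilon$. The same holds for columns, with $q$ in place of $p$. Every zero row or column outside these exceptional sets receives an observation of the third kind.

Since $5\epsilon>2\epsilon+\epsilon+\epsilon$, some successful run satisfies all three counts. Therefore
$$N\ge m+n-1+(1-2p-2q)T_0-\Big(\frac1p+\frac1q\Big)\ln\frac1\epsilon .$$
As $1/(pq)\ge(1-\zeta/2)ab$, this gives (c) for large $K$, and completes the proof of Theorem 2. ∎

The first corollary restates the result in terms of coherence. It also shows that a large sparsity-number takes the cost below the degrees of freedom. Recall that the coherence of $\mathbb U$ is $\frac mr\max_i\|\mathcal P_{\mathbb U}e_i\|^2$.

**Corollary 7.** *Let $r\ge3$, and let $\mathbb U$ and $\mathbb V$ have coherence at most $\mu$. Suppose that $\ell=\lfloor\min(m,n)^{1/c_0}\rfloor$ is at least $10\mu r^2/\epsilon$. Then $(m+n-r)r$ observations recover $\mathbf M$ with probability at least $1-\epsilon$. If it is also known that $\overline\psi(\mathbb U)\ge m/\ell$, then $(m+n-r)r-\ell^2$ observations suffice.*

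*Proof.* A unit vector in $\mathbb U$ has squared coordinates at most $\mu r/m$, and similarly for $\mathbb V$. So we may take $a,b\le\mu r$. For the second claim, never stop in step 1 and use (5). ∎

The second corollary shows that no better way of choosing the cross can remove the additive term from **ERRE** or **EREI**.

**Corollary 8.** *For every $\zeta\in(0,1)$ there is a $K$ with the following property. Let $a,b,\frac1\epsilon\ge K$ and $k,t\ge\max(r,K\ln\frac1\epsilon)$. An algorithm that observes a full cross of each $\mathbf M\in\mathcal M$ with probability at least $1-\epsilon$ needs a budget of at least*
$$(m+n-r)r+(1-\zeta)\,ab\ln\tfrac1\epsilon .$$

*Proof.* For $r=1$ this is Theorem 2(c). Otherwise fix a generic $(k+r-2)\times(t+r-2)$ matrix $\mathbf L$ of rank $r-1$, whose nonsparsity-numbers are $k$ and $t$. Run the algorithm on $\operatorname{diag}(\mathbf L,\mathbf M')\in\mathcal M$. Here $\mathbf M'$ is an $m'\times n'$ matrix of rank one with nonsparsity-numbers at least $k$ and $t$.

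Every cross determines $\mathbf M'$ and has exactly $m'+n'-1$ entries inside it. A budget of $\Delta+w$ therefore gives a rank-one algorithm with budget $m'+n'-1+w$. Since $m'/k\ge a-2$ and $n'/t\ge b-2$, Theorem 2(c) with $\zeta/2$ gives the claim for large $K$. ∎

We do not determine the exact value of $N$ at rank two, or whether two phases suffice in Theorem 2(a).
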